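# Learning Nash Treatment Regimes from Adaptive Experiments on an Unobserved Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash regime assigns treatments so that no individual would gain by switching while everyone else complies. The existing method for learning one requires the interference network and a correct parametric treatment contrast. We show that adaptive experimentation can replace both, and we determine how much of it is needed. Suppose that outcomes are bounded, treatments do not carry over between rounds, and each unit has its own unknown Lipschitz response to its fraction of treated neighbors. For a large population of $n$ units, an unobserved network of average degree at most $D\ge1$, and $T\le\sqrt n$ rounds, the minimax regret over randomized regimes is

$$\min\Big\{1,\ \Big(\frac{D\log n}{T}\Big)^{1/2},\ \Big(\frac{\log n}{T}\Big)^{1/4}\Big\}$$

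up to absolute constants. The upper bound needs no complementarity or contraction condition, although our design is not computationally efficient. The lower bound holds with known linear responses, either on directed networks or on undirected networks in which pairs of units share a covariate value. Thus order $\log n$ rounds are necessary and sufficient for a small fixed regret. In the same model, order $n$ rounds can be necessary to approach the best population value, or to learn a Nash regime without adaptivity.

## 1 Introduction

An individualized treatment regime chooses each person's treatment from their covariates (Murphy, 2003; Zhao et al., 2012). Without interference, the regime that is best for each person is also best for the population. Under interference these are different goals. Xia, Zhang and Kong (2026) formalized the individual goal through the Nash regime, and measured departures from it by the average gain from a unilateral change of treatment. They proved that a deterministic Nash regime exists under complementarity or contraction. Their estimator uses one observed network and a treatment contrast that is linear in the fraction of treated neighbors.

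Network data are often unavailable, and the following example shows why this matters. Suppose that person $i$ gains $\lambda(\vartheta_i-\bar A_{\mathcal N_i})$ from vaccination, where $\lambda>0$, $\vartheta_i$ is a personal threshold, and $\bar A_{\mathcal N_i}$ is the vaccinated fraction of their contacts. The right recommendation for $i$ depends on the recommendations made to unidentified people, which depend in turn on their unidentified contacts. A planner who can experiment repeatedly could try to reconstruct the network, but a dense network contains order $n^2$ bits. It is natural to ask whether individual optimality can be reached much sooner.

Work on adaptive experiments with an unknown network has concentrated on population outcomes. Viviano and Rudder (2024) use a known cluster structure. Agarwal et al. (2024) allow general responses at a cost exponential in the degree. Gleich, Laber and Volfovsky (2026) learn the network and the allocation jointly. For linear responses with at most $s$ neighbors per unit, Wang et al. (2026) bound the cumulative population regret below by order $n\sqrt{sT}$ and above by order $n(sT)^{2/3}$, up to logarithms.

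Learning an equilibrium from payoffs has been studied in game theory. Unstructured games require exponentially many queries (Babichenko, 2016; Rubinstein, 2016), while polynomially many suffice for graphical games of bounded degree (Fearnley et al., 2015). When every pairwise influence is at most $1/n$, logarithmically many queries give a certain fixed accuracy (Goldberg, Marmolejo-Cossío and Wu, 2019). Foster et al. (2023) give general upper and lower bounds for equilibrium learning, which need not match. To our knowledge, these results do not determine the rate for an unobserved interference network.

We obtain this rate for repeated experiments with bounded outcomes, no carryover, and unit-specific Lipschitz responses to the fraction of treated neighbors. Regimes may be randomized. There are three contributions.

First, we construct a design, sequential Nash learning, whose regret is $O\{(\log n/T)^{1/4}\}$ on every network. With suitable tuning, the bound improves on sparse networks, and the factor $\log n$ disappears on dense ones. Averaged over rounds, the guarantee also holds within every covariate stratum during the experiment. The design combines known tools: inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), fixed points of forecasts (Kakade and Foster, 2008), and Maurey's sampling argument (Pisier, 1981).

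Second, we prove a lower bound that matches in $n$, $T$ and the average degree simultaneously, for large $n$ and $T\le\sqrt n$. This is the main result. It holds in the vaccination example with known thresholds, on directed networks with distinct covariates and on undirected networks with covariates shared by pairs. Because regret is averaged over units, the factor $\log n$ does not come from a maximum over units. The proof shows that, before the planner can locate a unit's neighbors, every assignment that begins to look like an equilibrium is overwhelmingly unlikely to be one.

Third, we show that individual optimality can be exponentially cheaper to learn than population optimality. Approaching the best population value can require order $n$ rounds, even among Nash regimes. Nonadaptive designs can also require order $n$ rounds to find a Nash regime. We then transfer our upper bound to the super-population criterion of Xia et al. (2026), with an approximation error that vanishes as the population grows and the covariates are resolved more finely.

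Section 2 gives the model and the design, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material that follows.

## 2 Methodology

Consider $n\ge2$ units, indexed by $[n]=\{1,\dots,n\}$, with fixed observed covariates $X_1,\dots,X_n$. Let $\mathcal X$ be the set of their values, and call $I_x=\{i:X_i=x\}$ a stratum. When the covariates are distinct, every unit is its own stratum. In round $t=1,\dots,T$, the planner assigns treatments $A_t\in\{0,1\}^n$ and observes outcomes $Y_{1t},\dots,Y_{nt}$.

**Assumption 1 (Unobserved network).** Each unit has a fixed neighborhood $\mathcal N_i\subset[n]\setminus\{i\}$, which the planner does not observe.

The network may be directed, and its average degree is $n^{-1}\sum_i|\mathcal N_i|$. For a vector $a$, write $\bar a_S=|S|^{-1}\sum_{j\in S}a_j$, with $\bar a_\emptyset=0$.

**Assumption 2 (Anonymous interference without carryover).** The outcomes lie in $[0,1]$. There are functions $\mu_i:\{0,1\}\times[0,1]\to[0,1]$ such that, given the past and $A_t=a$, the mean of $Y_{it}$ is $f_i(a)=\mu_i(a_i,\bar a_{\mathcal N_i})$.

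**Assumption 3 (Lipschitz responses).** For all $i$, $a\in\{0,1\}$ and $e,e'\in[0,1]$, we have $|\mu_i(a,e)-\mu_i(a,e')|\le|e-e'|$.

The functions $\mu_i$ are unknown and need not be related to each other or to the covariates. Outcomes within a round may be arbitrarily dependent. A larger known Lipschitz constant is handled by rescaling the outcomes.

A *design* chooses $A_t$ from the covariates, the past and external randomization, and returns a regime after round $T$. It is *nonadaptive* if the assignments do not depend on the outcomes.

### 2.1 Nash regimes

A regime is a map $d:\mathcal X\to[0,1]$. It treats the units independently with probabilities $d_i=d(X_i)$, and $E_d$ denotes expectation over this assignment. Define

$$\tau_i(d)=E_d\{\mu_i(1,\bar A_{\mathcal N_i})-\mu_i(0,\bar A_{\mathcal N_i})\},\qquad \tau(x;d)=\frac1{|I_x|}\sum_{i\in I_x}\tau_i(d).$$

Let $\varphi(\tau,p)=\max(\tau,0)-p\tau=|\tau|\,|p-I(\tau>0)|$ for $p\in[0,1]$. This function is 1-Lipschitz in $\tau$. The conditional regret and the regret are

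$$r(x;d)=\varphi\{\tau(x;d),d(x)\},\qquad \mathcal R(d)=\frac1n\sum_{i=1}^n r(X_i;d).$$

These are the finite-population versions of the quantities in Xia et al. (2026), extended to randomized regimes.

**Definition 1.** A regime $d$ is a Nash regime if $\mathcal R(d)=0$.

Since $\tau(x;d)$ is continuous in $d$, Kakutani's theorem provides a Nash regime. Hence $\mathcal R(d)$ is also the excess regret.

**Remark 1.** Put $D_i=\max(|\mathcal N_i|,1)$. With distinct covariates, a draw $A$ from $d$ is a deterministic regime, and

$$E_d\mathcal R(A)\le\mathcal R(d)+\frac1n\sum_iD_i^{-1/2}.$$

Indeed, $\varphi$ is affine in $p$, and $\tau_i(A)$ has mean $\tau_i(d)$ and variance at most $1/D_i$. This is the usual purification argument (Azrieli and Shmaya, 2013).

### 2.2 Sequential Nash learning

The regret of $d$ depends only on outcomes under the exposures that $d$ itself creates. Suppose the planner implements an equilibrium of a forecasting model, while giving both treatments some probability. Then either the regime has small regret, or the forecasts are wrong on the assignments being made. A good sequential forecaster cannot be wrong in this way very often.

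Let $\hat f_{it}:\{0,1\}^n\to[0,1]$ be a forecast of $f_i$ formed before round $t$. Set

$$\hat\tau_t(x;d)=\frac1{|I_x|}\sum_{i\in I_x}E_d\{\hat f_{it}(1,A_{-i})-\hat f_{it}(0,A_{-i})\}.$$

For a tuning parameter $\gamma>0$, define the inverse gap weight

$$s_\gamma(u)=\begin{cases}1-(2+\gamma u)^{-1},&u\ge0,\\ (2+\gamma|u|)^{-1},&u<0.\end{cases}$$

**Algorithm 1 (Sequential Nash learning).**

1. At the start of round $t$, compute the forecasts in (1) below.
2. Find $d_t$ such that $d_t(x)=s_\gamma\{\hat\tau_t(x;d_t)\}$ for all $x\in\mathcal X$.
3. Draw $A_t$ from $d_t$ and observe the outcomes.
4. After $T$ rounds, return $\hat d$ chosen uniformly from $d_1,\dots,d_T$.

Step 2 has a solution by Brouwer's theorem. To make the choice measurable, take the lexicographically smallest one.

### 2.3 Implementation details

The forecasts use the fact that a neighborhood average is close to the average over a few sampled neighbors, however large the neighborhood is.

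For positive integers $k$ and $K$, let $\mathcal G_{k,K}$ consist of the functions $g:\{0,1\}\times\{0,1/k,\dots,1\}\to[0,1]$ that are 1-Lipschitz in the second argument and whose values are multiples of $1/(kK)$. A *candidate* for unit $i$ is a tuple $(k,K,g,J)$ with $g\in\mathcal G_{k,K}$ and $J\in[n]^k$. It predicts

$$f(a)=g\Big(a_i,\ \frac1k\sum_{l=1}^k a_{J_l}\Big).$$

The prior $\Pi$ selects $k$ with probability $1/\{k(k+1)\}$, selects $K$ uniformly from $\{1,T\}$, and then selects $g$ and $J$ uniformly. The forecast is the exponentially weighted average over candidates (Cesa-Bianchi and Lugosi, 2006):

$$\hat f_{it}=\frac{\sum_f w_{it}(f)f}{\sum_f w_{it}(f)},\qquad w_{it}(f)=\Pi(f)\exp\Big[-\frac12\sum_{s<t}\{Y_{is}-f(A_s)\}^2\Big].\tag{1}$$

## 3 Theoretical results

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 3.1 Regret on an arbitrary network

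Define

$$v_i=\min\Big[\Big\{\frac{\log(en/D_i)}{T}\Big\}^{1/2},\ \frac{D_i\log(nT)}{T}\Big].$$

**Theorem 1.** *Under Assumptions 1–3, for every $T\ge1$, $\gamma>0$ and $x\in\mathcal X$, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T E\,r(x;d_t)\le\frac{3}{2\gamma}+\frac{C\gamma}{|I_x|}\sum_{i\in I_x}v_i.$$

*Consequently, $E\mathcal R(\hat d)\le 3/(2\gamma)+C\gamma n^{-1}\sum_i v_i$.*

The choice $\gamma=(T/\log n)^{1/4}$ uses no information about the network and gives regret $O\{(\log n/T)^{1/4}\}$. If all degrees are at least $\rho n$, then $\gamma=\{T/\log(e/\rho)\}^{1/4}$ gives a bound that does not depend on $n$. With distinct covariates, the first inequality is a guarantee for each participant.

### 3.2 The minimax rate

For $D\ge1$, let

$$\varepsilon(n,T,D)=\min\Big\{1,\ \Big(\frac{D\log n}{T}\Big)^{1/2},\ \Big(\frac{\log n}{T}\Big)^{1/4}\Big\}.$$

**Theorem 2.** *There is an absolute constant $n_0$ such that the following statements hold for $n\ge n_0$, $1\le T\le\sqrt n$ and $D\ge1$.*

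*(i) Under Assumptions 1–3, for any covariates and any network of average degree at most $D$, Algorithm 1 with $\gamma=1/\varepsilon(n,T,D)$ satisfies $E\mathcal R(\hat d)\le C\varepsilon(n,T,D)$.*

*(ii) Let the covariates be distinct. There is a known Bernoulli outcome model satisfying Assumptions 2–3, with every $\mu_i(a,\cdot)$ affine, for which every design has*

$$E\mathcal R(\hat d)\ge c\,\varepsilon(n,T,D)$$

*on some directed network of average degree at most $D$.*

*(iii) The conclusion of (ii) holds on undirected networks for a choice of covariates with at most two units per stratum.*

The minimax regret grows with the degree bound until $D$ reaches $\sqrt{T/\log n}$, and then stops growing. With no degree bound, a small target regret $\varepsilon$ takes order $\varepsilon^{-4}\log n$ rounds, as long as that number lies in the range of the theorem.

**Remark 2.** If the network is observed, one can use the candidates $g(a_i,\lfloor k\bar a_{\mathcal N_i}\rfloor/k)$ with $g\in\mathcal G_{k,1}$. Inequality (S1) below then bounds the mean squared forecast error by $C(k^{-2}+k/T)$, and the regret becomes $O(T^{-1/3})$. Both the factor $\log n$ and the exponent $1/4$ are therefore caused by the missing network.

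The difficulty in the lower bound is that the planner need not identify the network and may choose among many equilibria. We place a prior on the network and follow, for every assignment, the posterior mean fraction of units who would switch. Call an assignment plausible when this fraction is at most a small constant $\alpha$.

Changing a fraction $\Delta$ of the treatments in such an assignment changes about $\sqrt\Delta$ of the best responses. We use this to show that only $\exp\{O(n\alpha^2\log(1/\alpha))\}$ assignments are plausible at any time. When an assignment first becomes plausible, its posterior probability of being a much better equilibrium is at most $e^{-c\alpha n}$. For small $\alpha$, a union bound rules out all of them.

The square-root sensitivity is the mechanism of chaos in balanced neural networks (van Vreeswijk and Sompolinsky, 1996). Its use to exclude intermediate distances is related to the overlap gap property (Gamarnik, 2021). Most of our work goes into showing that it survives adaptive experimentation, uniformly over all assignments.

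### 3.3 Population optimality and nonadaptive designs

Let $\mathcal V(d)=n^{-1}\sum_iE_df_i(A)$ be the population value.

**Theorem 3.** *Let $n$ be a multiple of 4, let $T\le n/24$, and let the covariates be distinct. Among models satisfying Assumptions 1–3 with undirected networks and affine $\mu_i(a,\cdot)$, the following hold.*

*(i) For every design, there is a model in which all regimes are Nash regimes and $\max_d\mathcal V(d)-E\mathcal V(\hat d)\ge1/16$.*

*(ii) For every nonadaptive design, there is a model in which $E\mathcal R(\hat d)\ge1/48$.*

Part (i) is a testing bound of the same kind as those of Wang et al. (2026). Together with Theorem 1, it separates the two objectives: order $\log n$ rounds always suffice for individual optimality, while population optimality can require order $n$. It also bears on the problem, raised by Xia et al. (2026), of selecting a Nash regime by its value. Without network data, this can take exponentially more rounds than finding one. Part (ii) covers repeated assignment from any fixed propensity score.

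### 3.4 Transfer to the super-population

Now consider the random-graph model of Xia et al. (2026). The pairs $(X_i,U_i)$ are i.i.d., with Euclidean covariates $X_i$ and latent variables $U_i$. Given these, undirected edges appear independently with probabilities $\rho_nG(X_i,U_i,X_j,U_j)$. Here $G$ is symmetric with values in $[\epsilon,1]$ for some $\epsilon>0$, $\rho_n\le1$, and $n\rho_n\to\infty$.

Suppose that $\mu_i(a,e)=\mu(X_i,a,e)$ for a measurable $\mu$, and put $\delta(x,e)=\mu(x,1,e)-\mu(x,0,e)$. The limiting exposure, treatment effect and regret are

$$\bar d(x,u)=\frac{E\{G(x,u,X,U)d(X)\}}{E\,G(x,u,X,U)},\qquad \tau_\infty(x;d)=E[\delta\{X,\bar d(X,U)\}\mid X=x],$$

and $\mathcal R_\infty(d)=E\varphi\{\tau_\infty(X;d),d(X)\}$. Let $\mathcal P_1,\mathcal P_2,\dots$ be nested finite partitions that generate the Borel sets of the covariate space.

**Theorem 4.** *In this model, suppose that Assumptions 1–3 hold conditionally on the covariates, latent variables and network. Run Algorithm 1 with the cells of $\mathcal P_k$ as strata and $\gamma=[T/\log\{e/(\epsilon\rho_n)\}]^{1/4}$, and set $\hat d=0$ on empty cells. Then*

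$$E\mathcal R_\infty(\hat d)\le C\Big[\frac{\log\{e/(\epsilon\rho_n)\}}{T}\Big]^{1/4}+\eta_k+\eta_{k,n}.$$

*The last two terms depend on the model but not on $T$. They satisfy $\eta_k\to0$ as $k\to\infty$, and $\eta_{k,n}\to0$ as $n\to\infty$ for fixed $k$.*

Thus the learned regime transfers to other large networks from the same population. The term involving the number of rounds depends on neither the dimension of the covariates nor any smoothness in them.

## 4 Discussion

Under Assumptions 1–3, a Nash regime can be learned without network data and without a parametric contrast. The price is repeated adaptive experimentation, and Theorem 2 determines that price up to constants for $T\le\sqrt n$.

Several questions remain. Algorithm 1 averages over many candidates and solves a fixed-point problem, and we make no claim of polynomial running time. Our sharp lower bound does not cover undirected networks with distinct covariates. We also do not know whether the bound for uniformly dense networks is sharp. Finally, the constants in the lower bound are far from practical values.

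## Supplementary material

### S1 Proof of Theorem 1

**Lemma 1.** *For each unit, $T^{-1}\sum_tE\{\hat f_{it}(A_t)-f_i(A_t)\}^2\le Cv_i$.*

*Proof.* Let $W_t=\sum_fw_{it}(f)$, so that $W_1=1$. For $y\in[0,1]$, the map $u\mapsto e^{-(y-u)^2/2}$ is concave on $[0,1]$. Therefore

$$W_{t+1}/W_t\le\exp[-\{Y_{it}-\hat f_{it}(A_t)\}^2/2].$$

For any nonrandom distribution $Q$ on candidates, Jensen's inequality gives

$$\log W_{T+1}\ge-\tfrac12E_{f\sim Q}\sum_t\{Y_{it}-f(A_t)\}^2-\mathrm{KL}(Q\|\Pi).$$

Combine these inequalities and take expectations. By Assumption 2 the conditional variances of the outcomes cancel, leaving

$$\frac1T\sum_tE\{\hat f_{it}(A_t)-f_i(A_t)\}^2\le\max_aE_{f\sim Q}\{f(a)-f_i(a)\}^2+\frac{2\,\mathrm{KL}(Q\|\Pi)}T.\tag{S1}$$

An isolated unit can be represented as having one neighbor and a response that is constant in the exposure. We may therefore assume $|\mathcal N_i|=D_i$.

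Counting initial values and increments gives $|\mathcal G_{k,K}|\le\{(kK+1)(2K+1)^k\}^2$. Rounding $\mu_i$ down on the grid gives some $g\in\mathcal G_{k,K}$ with error at most $1/(kK)$. We use this $g$ in two choices of $Q$.

First, fix $k$, take $K=1$, and let $J$ be uniform on $\mathcal N_i^k$. For every $a$, the sampled average has mean $\bar a_{\mathcal N_i}$ and variance at most $1/(4k)$. The first term on the right of (S1) is thus at most $3/k$, and $\mathrm{KL}(Q\|\Pi)\le Ck\ell$ with $\ell=\log(en/D_i)$. If $T\ge\ell$, choosing $k=\lceil\sqrt{T/\ell}\rceil$ gives the bound $C\sqrt{\ell/T}$. If $T<\ell$, that bound is trivial.

Second, take $k=D_i$ and $K=T$, and let $J$ enumerate $\mathcal N_i$. The first term is at most $T^{-2}$, and $\mathrm{KL}(Q\|\Pi)\le CD_i\log(nT)$. This gives the other bound. ∎

**Lemma 2.** *Let $\mathcal E=|I_x|^{-1}\sum_{i\in I_x}E_{d_t}\{\hat f_{it}(A)-f_i(A)\}^2$. Then $r(x;d_t)\le3/(2\gamma)+\gamma\mathcal E/2$.*

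*Proof.* Write $\tau=\tau(x;d_t)$ and $u=\hat\tau_t(x;d_t)$. By symmetry between the treatments, assume $u\ge0$. Then $d_t(x)=1-p$ with $p=(2+\gamma u)^{-1}\le1/2$.

Let $e_a$ be the average over $i\in I_x$ of $E_{d_t}(f_i-\hat f_{it})(a,A_{-i})$. Since $A_i$ is independent of $A_{-i}$, Jensen's inequality gives $\mathcal E\ge(1-p)e_1^2+pe_0^2$. By Cauchy–Schwarz,

$$(\tau-u)^2=(e_1-e_0)^2\le\frac{\mathcal E}{p(1-p)}.$$

If $\tau\ge0$, the conditional regret is

$$p\tau\le pu+p|\tau-u|\le\frac1\gamma+\sqrt{\mathcal E}\le\frac3{2\gamma}+\frac{\gamma\mathcal E}2.$$

If $\tau<0$, it is

$$(1-p)(|\tau-u|-u)\le\sqrt{(1+\gamma u)\mathcal E}-\frac u2\le\frac1{2\gamma}+\frac{\gamma\mathcal E}2.\qquad∎$$

Given the past, $A_t$ is drawn from $d_t$. Taking expectations in Lemma 2, averaging over $t$ and applying Lemma 1 proves the first claim of Theorem 1. Averaging over strata with weights $|I_x|/n$ proves the second. ∎

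### S2 Proof of Theorem 2

Part (i) is trivial when $\varepsilon(n,T,D)=1$, because $\mathcal R\le1$. Otherwise $n^{-1}\sum_iv_i\le C\varepsilon(n,T,D)^2$, and Theorem 1 applies. We turn to the lower bounds.

#### S2.1 A prior on networks

Fix an integer $m\ge4$ and a number $\lambda\in(0,1/4]$. Let $b_i=2i/n-1$ and $\vartheta_i=1/2+b_i/\sqrt m$. Draw the neighborhoods independently, with $\mathcal N_i$ uniform among the $m$-subsets of $[n]\setminus\{i\}$.

To cover parts (ii) and (iii) together, we give the planner extra freedom. In each round it chooses two vectors $a,a'\in\{0,1\}^n$ and observes independent Bernoulli outcomes with means

$$\tfrac12+\lambda a_i(\vartheta_i-\bar a'_{\mathcal N_i})\in[1/4,3/4].\tag{S2}$$

The ordinary experiment has $a'=a$. For $u\in[0,1]^n$ and an $m$-set $S$, define

$$h(u,S)=m^{-1/2}\sum_{j\in S}(u_j-1/2),\qquad B_i(u,S)=I\{h(u,S)<b_i\}.$$

Then $B_i(d,\mathcal N_i)$ is a best response of unit $i$ to $d\in[0,1]^n$, and

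$$\mathcal R(d)=\frac{\lambda}{\sqrt m}\,\widetilde{\mathcal R}(d),\qquad\widetilde{\mathcal R}(d)=\frac1n\sum_i|b_i-h(d,\mathcal N_i)|\,|d_i-B_i(d,\mathcal N_i)|.\tag{S3}$$

**Proposition 1.** *There are absolute constants $m_0\ge4$, $n_1$ and $\zeta>0$ with the following property. If*

$$n\ge n_1,\qquad m_0\le m\le n^{1/4},\qquad T\le n,\qquad96\lambda^2T\le m^2\log n,\tag{S4}$$

*then every design for (S2) has $E\widetilde{\mathcal R}(\hat d)\ge\zeta$, where the expectation includes the random network.*

We assume (S4) in Sections S2.1–S2.5. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $m$, $\lambda$, $T$ and the design.

Let $\mathcal F_t$ be generated by all of the planner's external randomization and the first $t$ rounds. The likelihood factors over units. Hence the neighborhoods are independent given $\mathcal F_t$, and we write $\pi_{it}$ for the posterior of $\mathcal N_i$. Each $(\pi_{it})_t$ is a martingale. Given $\mathcal F_{t-1}$, the next outcomes are independent across units, and so are the increments of these martingales. By (S2) and Bayes' rule,

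$$\pi_{i,t-1}/3\le\pi_{it}\le3\pi_{i,t-1}.\tag{S5}$$

#### S2.2 Posterior expectations can be computed from few coordinates

Let $\Gamma\subset[n]$ contain each index independently with probability $q=n^{-1/16}$, independently of everything else. For a distribution $\pi$ on $m$-sets and a function $F$, put

$$\pi F=\sum_S\pi(S)F(S),\qquad\pi^\Gamma F=q^{-m}\sum_{S\subset\Gamma}\pi(S)F(S),$$

$$\kappa(\pi)=\sup_{|F|\le1}E_\Gamma|\pi^\Gamma F-\pi F|.$$

The function $\kappa$ is convex and takes values in $[0,2]$. The next proof shows that the posterior is essentially a spread measure, a notion used by Alweiss et al. (2021), and then applies a second-moment calculation.

**Lemma 3.** *Uniformly in $i$, $E\max_{0\le t\le T}\kappa(\pi_{it})=o(1)$.*

*Proof.* Let $\theta=(\theta_1,\dots,\theta_m)$ be a uniformly random ordering of $\mathcal N_i$, and let $\pi$ be its posterior given $\mathcal F_T$.

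Fix $l$. Condition on the external randomization, the other neighborhoods and all coordinates of $\theta$ except $\theta_l$. Then $\theta_l$ is uniform on $M=n-m$ values. Let $P_j$ be the law of the outcomes when $\theta_l=j$.

Given the past, changing $j$ alters only the success probability of unit $i$, and by at most $\lambda/m$. Two Bernoulli laws with means $p,p'\in[1/4,3/4]$ have chi-square divergence at most $(16/3)(p-p')^2$. Successive conditioning and (S4) therefore give

$$\sum_y\frac{P_j(y)^2}{P_{j'}(y)}\le(1+6\lambda^2/m^2)^T\le n^{1/16}.$$

Write $\bar P=M^{-1}\sum_jP_j$. Under this conditioning, the posterior of $\theta_l$ is $p_j=P_j/(M\bar P)$. Convexity of the reciprocal gives

$$E\sum_jp_j^2=\frac1{M^2}\sum_{j,y}\frac{P_j(y)^2}{\bar P(y)}\le\frac1{M^3}\sum_{j,j',y}\frac{P_j(y)^2}{P_{j'}(y)}\le2n^{-15/16}.$$

The posterior probability $\pi(j\mid\theta_{<l})$ that $\theta_l=j$ is the conditional expectation of $p_j$ given $\mathcal F_T$ and $\theta_{<l}$. By Jensen's inequality,

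$$E\,\pi(\theta_l\mid\theta_{<l})=E\sum_j\pi(j\mid\theta_{<l})^2\le2n^{-15/16}.$$

Call a tuple *light* if $\pi(\theta_l\mid\theta_{<l})\le n^{-5/8}$ for every $l$. Markov's inequality and a union bound yield

$$E\,\pi(\text{not light})\le2mn^{5/8-15/16}\le2n^{-1/16}.$$

Let $\nu$ be the restriction of $\pi$ to light tuples. For any fixed $m$-set $S'$ and any $L\subset[m]$, revealing the coordinates in order shows that

$$\nu(\theta_l\in S'\text{ for all }l\in L)\le(mn^{-5/8})^{|L|}.$$

Expanding $q^{-|\theta\cap S'|}=\prod_l\{1+(q^{-1}-1)I(\theta_l\in S')\}$ now gives

$$\sum_\theta\nu(\theta)(q^{-|\theta\cap S'|}-1)\le(1+mn^{-5/8}/q)^m-1\le\exp(n^{-1/16})-1.$$

The variables $q^{-m}I(\theta\subset\Gamma)$ have mean one and covariances $q^{-|\theta\cap\theta'|}-1$. So for $|F|\le1$, the light tuples contribute a term to $\pi^\Gamma F-\pi F$ whose second moment is at most $\exp(n^{-1/16})-1$. The other tuples contribute at most $2\pi(\text{not light})$ in expected absolute value. Thus $E\kappa(\pi_{iT})\le Cn^{-1/32}$.

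Finally, $\kappa(\pi_{it})$ is a submartingale with values in $[0,2]$. Doob's inequality gives $E\max_t\kappa(\pi_{it})\le s+2E\kappa(\pi_{iT})/s$ for every $s>0$. Take $s=n^{-1/64}$. ∎

The next lemma shows that population averages of posterior expectations barely move, even at assignments chosen after the experiment.

**Lemma 4.** *Let $\mathcal U$ have at most $n+1$ elements. Let $F_i(u,S)\in[0,1]$ be nonrandom functions that depend on $u\in\mathcal U^n$ only through $(u_j)_{j\in S}$, and write $F_i(u)=F_i(u,\cdot)$. Then*

$$E\max_{t\le T}\max_{u\in\mathcal U^n}\Big|\frac1n\sum_i(\pi_{it}-\pi_{i0})F_i(u)\Big|=o(1).$$

*Proof.* Given $\Gamma$, the total mass $\pi_{it}^\Gamma1$ is a martingale. Let $\sigma_i$ be the first time it exceeds 2, with $\sigma_i=\infty$ if it never does. By Doob's inequality,

$$P(\sigma_i\le T)\le E|\pi_{iT}^\Gamma1-1|\le E\kappa(\pi_{iT}).$$

Define $Z_{it}(u)=(\pi_{i,t\wedge\sigma_i}^\Gamma-\pi_{i0}^\Gamma)F_i(u)$. By (S5), $|Z_{it}(u)|\le6$. For fixed $\Gamma$ and $u$, these martingales have conditionally independent increments across $i$. Hence $\prod_i\{1+sZ_{it}(u)\}$ is a martingale with mean one. Since $\log(1+w)\ge w-w^2$ for $|w|\le1/2$,

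$$E\Big[\exp\Big\{s\sum_iZ_{it}(u)\Big\}\,\Big|\,\Gamma\Big]\le e^{36s^2n}\qquad\text{for }|s|\le1/12.$$

The variables $Z_{it}(u)$ depend on $u$ only through $u_\Gamma$, which takes at most $(n+1)^{|\Gamma|}$ values. The exponential bound for a maximum, with $s=n^{-1/32}$ and $n$ large, gives

$$E\max_{t,u}\Big|\frac1n\sum_iZ_{it}(u)\Big|\le\frac{\log\{2(T+1)\}+qn\log(n+1)}{sn}+36s=o(1).\tag{S6}$$

Let $(t^*,u^*)$ attain the maximum in the statement of the lemma. This pair is $\mathcal F_T$-measurable, and $\Gamma$ is independent of $\mathcal F_T$. Separating the event $\sigma_i\le T$ therefore gives

$$E\big|Z_{it^*}(u^*)-(\pi_{it^*}-\pi_{i0})F_i(u^*)\big|\le2E\max_t\kappa(\pi_{it})+7P(\sigma_i\le T).$$

The right side is $o(1)$ by Lemma 3. Average over $i$ and apply (S6). ∎

#### S2.3 Sensitivity of best responses

For $z,z'\in\{0,1\}^n$, let $\bar z=n^{-1}\sum_iz_i$ and $\Delta(z,z')=n^{-1}\sum_i|z_i-z_i'|$. Let $J_1,\dots,J_m$ be independent and uniform on $[n]$, and put

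$$H_z=m^{-1/2}\sum_{l=1}^m(z_{J_l}-1/2).$$

Let $\psi(h)$ be the probability that a uniform variable on $[-1,1]$ exceeds $h$. Call $z$ *balanced* if $|\bar z-E\psi(H_z)|\le1/4$.

**Lemma 5.** *There is an absolute constant $c_1\in(0,1)$ with the following property. For each $\alpha>0$ there is $m_0$ such that, for $m\ge m_0$, all $n$ and all balanced $z,z'$:*

*(a) $P(H_z<-1)\ge c_1$ and $P(H_z>1)\ge c_1$;*

*(b) $E|\psi(H_z)-\psi(H_{z'})|\ge c_1\sqrt{\Delta(z,z')}-\alpha$ whenever $\Delta(z,z')\le1/2$.*

*Proof.* We have $EH_z=\sqrt m(\bar z-1/2)$ and $\operatorname{var}(H_z)\le1/4$. If $EH_z\ge3$, then $\bar z>1/2$, while $E\psi(H_z)\le P(H_z<1)\le1/16$. Such a $z$ is not balanced. The case $EH_z\le-3$ is symmetric, so balanced vectors satisfy $|EH_z|\le3$.

Take any sequence of balanced pairs with $m\to\infty$. Pass to a subsequence along which both means converge and $\Delta(z,z')\to\Delta$. Then $\bar z,\bar z'\to1/2$. By the central limit theorem for bounded summands, $(H_z,H_{z'})$ converges to a Gaussian pair $(H,H')$. Both means lie in $[-3,3]$, both variances equal $1/4$, and $\operatorname{var}(H-H')=\Delta$.

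The limits of the probabilities in (a) are at least $\Phi(-8)$, where $\Phi$ is the standard normal distribution function.

For (b), the variables $M=(H+H')/2$ and $W=H-H'$ are independent. When $\Delta\le1/2$, we have $\operatorname{var}(M)=(1-\Delta)/4\in[1/8,1/4]$, so $P(|M|\le1/2)\ge c$. On this event, $|\psi(H)-\psi(H')|\ge\min(|W|,1)/2$. Shifting a centered normal variable makes its absolute value stochastically larger, so

$$E\min(|W|,1)\ge2\Phi(-1)\sqrt\Delta.$$

The limit of the expectation in (b) is therefore at least $c\sqrt\Delta$. For $c_1$ smaller than both this constant and $\Phi(-8)$, neither claim can fail along a sequence with $m\to\infty$. ∎

Let $\operatorname{Ent}(p)=-p\log p-(1-p)\log(1-p)$. Fix $\alpha\in(0,c_1/13]$ so small that

$$\operatorname{Ent}(81\alpha^2/c_1^2)\le\alpha/100,\tag{S7}$$

and take $m_0\ge4$ from Lemma 5.

With probability at least $1-m^2/n$, the indices $J_l$ are distinct and avoid $i$. On that event their set has law $\pi_{i0}$. Also, the empirical distribution of the $b_i$ agrees with the uniform distribution on every interval, up to $2/n$. Writing $B_i(z)=B_i(z,\cdot)$, we obtain uniformly in $z$ and $z'$

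$$\begin{aligned}\frac1n\sum_i\pi_{i0}B_i(z)&=E\psi(H_z)+o(1),\\ \frac1n\sum_i\pi_{i0}|B_i(z)-B_i(z')|&=E|\psi(H_z)-\psi(H_{z'})|+o(1).\end{aligned}\tag{S8}$$

For the same reasons, uniformly in $d\in[0,1]^n$ and $\beta>0$,

$$\frac1n\sum_i\pi_{i0}\{S:|b_i-h(d,S)|\le\beta\}\le\beta+o(1).\tag{S9}$$

#### S2.4 No design finds a deterministic near-equilibrium

For fixed $z\in\{0,1\}^n$, define the fraction of units who would switch and its posterior mean:

$$V(z)=\frac1n\sum_i|z_i-B_i(z,\mathcal N_i)|,\qquad V_t(z)=E\{V(z)\mid\mathcal F_t\}=\frac1n\sum_i|z_i-\pi_{it}B_i(z)|.$$

The plausible assignments form the set $\mathcal L_t=\{z:V_t(z)\le\alpha\}$.

**Lemma 6.** *For large $n$, $\mathcal L_0$ is empty. With probability $1-o(1)$, $|\mathcal L_t|\le e^{\alpha n/50}$ for all $t\le T$.*

*Proof.* If $z\in\mathcal L_0$, then $z$ is balanced by (S8). Lemma 5(a) shows that every $\pi_{i0}B_i(z)$ is at distance at least $c_1-o(1)$ from both 0 and 1. This contradicts $V_0(z)\le\alpha$.

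Apply Lemma 3, and apply Lemma 4 with $\mathcal U=\{0,1\}$ and $\mathcal U=\{0,1\}^2$. With probability $1-o(1)$, the following hold for all $t\le T$:

- $n^{-1}\sum_i\kappa(\pi_{it})\le\alpha/4$;
- both identities in (S8) hold with $\pi_{it}$ in place of $\pi_{i0}$, with error at most $2\alpha$, for all $z$ and $z'$.

Work on this event and fix $t$. Every $z\in\mathcal L_t$ is balanced, since $|\bar z-E\psi(H_z)|\le3\alpha\le1/4$.

Suppose that $z,z'\in\mathcal L_t$ and $\Delta=\Delta(z,z')\le4\alpha$. Lemma 5(b) and the triangle inequality give

$$c_1\sqrt\Delta-\alpha\le\frac1n\sum_i\pi_{it}|B_i(z)-B_i(z')|+2\alpha\le V_t(z)+\Delta+V_t(z')+2\alpha\le8\alpha.$$

Thus, within $\mathcal L_t$,

$$\Delta(z,z')\le4\alpha\quad\Longrightarrow\quad\Delta(z,z')\le81\alpha^2/c_1^2.\tag{S10}$$

For each $z\in\mathcal L_t$, two applications of Markov's inequality show that, with probability at least $1/2$ over $\Gamma$,

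$$|\Gamma|\le4qn\qquad\text{and}\qquad\frac1n\sum_i|\pi_{it}^\Gamma B_i(z)-\pi_{it}B_i(z)|\le\alpha.$$

Some single $\Gamma$ therefore has these properties for at least half of $\mathcal L_t$. Each $z$ in that half is within average distance $2\alpha$ of the vector $(\pi_{it}^\Gamma B_i(z))_i$, which depends only on $z_\Gamma$. Two such assignments with the same restriction to $\Gamma$ are within $4\alpha$ of each other, so (S10) applies to them.

A Hamming ball of relative radius $p\le1/2$ has at most $e^{n\operatorname{Ent}(p)}$ points. By (S7), for large $n$,

$$|\mathcal L_t|\le2\cdot2^{4qn}e^{\alpha n/100}\le e^{\alpha n/50}.\qquad∎$$

**Lemma 7.** *Every $\mathcal F_T$-measurable $\hat z\in\{0,1\}^n$ satisfies $P\{V(\hat z)\le\alpha/6\}=o(1)$.*

*Proof.* Given $\mathcal F_t$, the variable $nV(z)$ is a sum of independent Bernoulli variables and has mean $nV_t(z)$. The Chernoff bound gives

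$$P\{V(z)\le\alpha/6\mid\mathcal F_t\}\le e^{-\alpha n/24}\qquad\text{whenever }V_t(z)\ge\alpha/3.\tag{S11}$$

In particular, $P\{V(\hat z)\le\alpha/6,\ \hat z\notin\mathcal L_T\}\le e^{-\alpha n/24}$.

Now let $\mathcal L_t'=\{z\in\mathcal L_t:V_t(z)\ge\alpha/3\}$, which is $\mathcal F_t$-measurable. By (S5), $V_t(z)\ge V_{t-1}(z)/3$. Since $\mathcal L_0$ is empty, every $z\in\mathcal L_T$ belongs to $\mathcal L_t'$ at the first time $t\ge1$ that it is plausible.

For each fixed $t$, condition on $\mathcal F_t$ and apply (S11) to the members of $\mathcal L_t'$, on the event $|\mathcal L_t|\le e^{\alpha n/50}$. Summing over $t$ and using Lemma 6,

$$P\{V(z)\le\alpha/6\text{ for some }z\in\mathcal L_T\}\le o(1)+Te^{\alpha n/50-\alpha n/24}=o(1).\qquad∎$$

#### S2.5 Proof of Proposition 1

It remains to exclude randomized regimes. Choose $\zeta\in(0,1)$ with $5\zeta^{1/6}<\alpha/6$, and suppose that $E\widetilde{\mathcal R}(\hat d)<\zeta$.

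Round $\hat d$ to the grid $\mathcal U=\{0,1/n,\dots,1\}$. Each summand in (S3) equals $\varphi\{b_i-h(d,\mathcal N_i),d_i\}$, so rounding changes $\widetilde{\mathcal R}$ by at most $C\sqrt m/n=o(1)$. Conditioning on $\mathcal F_T$ and applying Lemma 4 and (S9), we get for each fixed $\beta>0$

$$\frac1n\sum_iP\{|b_i-h(\hat d,\mathcal N_i)|\le\beta\}\le\beta+o(1).\tag{S12}$$

Taking $\beta=\sqrt\zeta$ and using (S3),

$$E\,\frac1n\sum_i\hat d_i(1-\hat d_i)\le E\,\frac1n\sum_i|\hat d_i-B_i(\hat d,\mathcal N_i)|\le2\sqrt\zeta+o(1).\tag{S13}$$

Draw $\hat z$ from $\hat d$, using additional independent uniform variables that we include in $\mathcal F_0$. Given $\hat d$ and the network, $h(\hat z,\mathcal N_i)$ has mean $h(\hat d,\mathcal N_i)$ and variance $F(\hat d,\mathcal N_i)$, where

$$F(u,S)=m^{-1}\sum_{j\in S}u_j(1-u_j).$$

We have $\pi_{i0}F(u)=n^{-1}\sum_ju_j(1-u_j)+o(1)$ uniformly. Lemma 4 and (S13) therefore give

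$$\frac1n\sum_iE\{h(\hat z,\mathcal N_i)-h(\hat d,\mathcal N_i)\}^2\le2\sqrt\zeta+o(1).\tag{S14}$$

Now take $\beta=\zeta^{1/6}$. If $\hat z_i\ne B_i(\hat z,\mathcal N_i)$, then at least one of the following occurs:

- $\hat z_i\ne B_i(\hat d,\mathcal N_i)$;
- $|b_i-h(\hat d,\mathcal N_i)|\le\beta$;
- $|h(\hat z,\mathcal N_i)-h(\hat d,\mathcal N_i)|>\beta$.

These events are controlled by (S13), (S12), and (S14) with Chebyshev's inequality, respectively. Hence

$$EV(\hat z)\le2\sqrt\zeta+\beta+2\sqrt\zeta/\beta^2+o(1)\le5\zeta^{1/6}+o(1).$$

Lemma 7 gives $EV(\hat z)\ge\alpha/6-o(1)$, a contradiction for large $n$. ∎

#### S2.6 Completion of the lower bound

Given $n$, $T$ and $D$ as in Theorem 2, put

$$N=\Big\lfloor\frac n{2m_0}\Big\rfloor,\qquad m=\max\Big\{m_0,\Big\lfloor\min\Big(D,\sqrt{\frac T{\log n}}\Big)\Big\rfloor\Big\},\qquad\lambda=\frac1{14}\min\Big\{1,\ m\sqrt{\frac{\log n}T}\Big\}.$$

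Since $T\le\sqrt n$, condition (S4) holds with $N$ in place of $n$ once $n$ is large.

For part (ii), use the model of Section S2.1 on $N$ units. Make the remaining units isolated, with Bernoulli$(1/2)$ outcomes.

For part (iii), take $N$ pairs $(i,i')$, each forming one stratum. Draw the sets $\mathcal N_i\subset[N]$ as before, and join $i$ to $j'$ by an undirected edge for each $j\in\mathcal N_i$. Unit $i$ has response $1/2+\lambda a(\vartheta_i-e)$. Units outside the pairs are isolated and have distinct covariates. They and the primed units have Bernoulli$(1/2)$ outcomes. This is the experiment (S2), with $a'$ the treatments of the primed units. The stratum $\{i,i'\}$ has twice the size and half the treatment effect of unit $i$.

In both cases the average degree is at most $2Nm/n\le m/m_0\le D$, and the regret is $N/n$ times the regret in (S3). Proposition 1 gives

$$E\mathcal R(\hat d)\ge\frac{c\lambda}{\sqrt m}\ge c\min\Big\{m^{-1/2},\ \sqrt{\frac{m\log n}T}\Big\}\ge c\,\varepsilon(n,T,D).$$

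The last step uses $\tfrac12\min(D,\sqrt{T/\log n})\le m\le\max(m_0,\sqrt{T/\log n})$. Some network in the support of the prior has at least this expected regret. ∎

### S3 Proof of Theorem 3

Write $n=4k$, and let all outcomes be conditionally independent Bernoulli variables. Take $2k$ *sources*, labeled $(j,s)$ for $j\in[k]$ and $s=\pm1$. Draw $\xi$ uniformly from $\{-1,1\}^k$. Let $S_+=\{(j,\xi_j):j\in[k]\}$, and let $S_-$ contain the other sources. Each of the remaining $2k$ units, the *responders*, is joined either to all of $S_+$ or to all of $S_-$. There are no other edges.

All means below lie in $[1/4,3/4]$. Changing one by $w$ therefore costs at most $16w^2/3$ in Kullback–Leibler divergence.

*(i)* Join $k$ fixed responders to $S_+$, with $\mu_i(a,e)=1/4+e/2$. Join the other $k$ to $S_-$, with $\mu_i(a,e)=3/4-e/2$. Sources have mean $1/2$. No unit is affected by its own treatment, so every regime is a Nash regime. Moreover, $\mathcal V(d)=1/2+(\bar d_{S_+}-\bar d_{S_-})/8$, and hence

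$$\max_d\mathcal V(d)-\mathcal V(\hat d)=\frac1{8k}\sum_{j=1}^k\{1-\xi_j(\hat d_{(j,1)}-\hat d_{(j,-1)})\}.$$

Flipping $\xi_j$ changes each responder's mean by at most $1/(2k)$. For any design, the divergence between the two laws of the data is at most $8T/(3k)\le4/9$. By Pinsker's inequality their total variation distance is at most $1/2$. Each term in braces thus has expectation at least $1/2$, which gives the bound $1/16$.

*(ii)* Give the sources in $S_\pm$ the mean $1/2\pm(a-1/2)/2$. Join responder $i$ to $S_{\omega_i}$, where the $\omega_i$ are independent uniform signs, and give it the response $\mu_i(a,e)=1/2+a(e-1/2)/2$.

Let $\Delta_1$ be the average of $|\hat d_i-I(i\in S_+)|$ over sources. Let $\Delta_2$ be the average of $|\hat d_i-I(\omega_i=1)|$ over responders. The sources have average regret $\Delta_1/2$. Each responder satisfies $|\tau_i(\hat d)-\omega_i/4|\le\Delta_1$, so the responders have average regret at least $\max(\Delta_2/4-\Delta_1,0)$. Therefore

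$$\mathcal R(\hat d)\ge\tfrac14\Delta_1+\tfrac12\max(\Delta_2/4-\Delta_1,0)\ge\Delta_2/16.$$

Under an assignment $a$, flipping $\omega_i$ changes only the mean of unit $i$, by at most $|\bar a_{S_+}-\bar a_{S_-}|/2$. In a nonadaptive design the assignments are independent of $\xi$, so the expected square of this change is at most $1/(4k)$. The divergence, averaged over $\xi$ and the assignments, is at most $4T/(3k)\le2/9$. The average total variation distance is then at most $1/3$. Hence $E\Delta_2\ge1/3$, and $E\mathcal R(\hat d)\ge1/48$.

In both parts, some value of the hidden signs attains the average bound. ∎

### S4 Proof of Theorem 4

Given $(X_i,U_i)$, the degree $|\mathcal N_i|$ is binomial with $n-1$ trials and success probability at least $\epsilon\rho_n$. Hence

$$E(1/D_i)\le2E\{1/(1+|\mathcal N_i|)\}\le2/(n\epsilon\rho_n).$$

Jensen's inequality gives $Ev_i\le[\log\{2e/(\epsilon\rho_n)\}/T]^{1/2}$. By Theorem 1, $E\mathcal R(\hat d)$ is at most the first term in the asserted bound. It remains to compare $\mathcal R$ with $\mathcal R_\infty$.

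Let $\tau^{(k)}(X;d)=E\{\tau_\infty(X;d)\mid\mathcal P_k\}$. Define $\mathcal R^{(k)}$ as $\mathcal R_\infty$, with $\tau^{(k)}$ in place of $\tau_\infty$. Then

$$\sup_d|\mathcal R_\infty(d)-\mathcal R^{(k)}(d)|\le\eta_k:=\sup_dE|\tau_\infty(X;d)-\tau^{(k)}(X;d)|.$$

The operator $d\mapsto\bar d$ has a kernel bounded by $1/\epsilon$, so it is compact between the corresponding $L^2$ spaces. Since $\delta$ is 2-Lipschitz in the exposure, the functions $\tau_\infty(\cdot;d)$ form a totally bounded subset of $L^1$. The conditional expectations given $\mathcal P_k$ are contractions that converge strongly to the identity. They converge uniformly on this subset, so $\eta_k\to0$.

Now fix $k$ and a regime $d$ that is constant on cells. Given $(X_i,U_i)$ and $\mathcal N_i$, the neighbors' treatments under $d$ are independent Bernoulli variables with mean $\bar d(X_i,U_i)$. Since $|\mathcal N_i|\to\infty$ in probability,

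$$E\big|\tau_i(d)-\delta\{X_i,\bar d(X_i,U_i)\}\big|\to0.$$

By the law of large numbers, for each cell $Q\in\mathcal P_k$,

$$\frac1n\sum_iI(X_i\in Q)\tau_i(d)\to E\{I(X\in Q)\tau_\infty(X;d)\}\qquad\text{in }L^1.$$

As $\varphi$ is Lipschitz and positively homogeneous in $\tau$, it follows that $\mathcal R(d)\to\mathcal R^{(k)}(d)$ in $L^1$.

Coupling treatments through common uniform variables shows that both regrets are 3-Lipschitz in $d$ for the supremum norm. The cell-constant regimes form a finite-dimensional cube, so a finite net gives

$$\eta_{k,n}:=E\sup_d|\mathcal R(d)-\mathcal R^{(k)}(d)|\to0,$$

where the supremum is over that cube. Therefore $E\mathcal R_\infty(\hat d)\le E\mathcal R(\hat d)+\eta_k+\eta_{k,n}$. ∎

## References

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *International Conference on Machine Learning*.

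Agarwal, A., Agarwal, A., Masoero, L. and Whitehouse, J. (2024). Multi-armed bandits with network interference. *Advances in Neural Information Processing Systems*.

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.

Azrieli, Y. and Shmaya, E. (2013). Lipschitz games. *Mathematics of Operations Research* 38.

Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM* 63.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Fearnley, J., Gairing, M., Goldberg, P. W. and Savani, R. (2015). Learning equilibria of games via payoff queries. *Journal of Machine Learning Research* 16.

Foster, D. J., Foster, D. P., Golowich, N. and Rakhlin, A. (2023). On the complexity of multi-agent decision making: From learning in games to partial monitoring. arXiv:2305.00684.

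Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *International Conference on Machine Learning*.

Gamarnik, D. (2021). The overlap gap property: A topological barrier to optimizing over random structures. *Proceedings of the National Academy of Sciences* 118.

Gleich, A., Laber, E. and Volfovsky, A. (2026). Adaptive policy learning under unknown network interference. arXiv:2605.11191.

Goldberg, P. W., Marmolejo-Cossío, F. J. and Wu, Z. S. (2019). Logarithmic query complexity for approximate Nash computation in large games. *Theory of Computing Systems* 63.

Kakade, S. M. and Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences* 74.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B* 65.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

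Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550.

van Vreeswijk, C. and Sompolinsky, H. (1996). Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science* 274.

Viviano, D. and Rudder, J. (2024). Policy design in experiments with unknown interference. arXiv:2011.08174.

Wang, X., Bastani, H., Bastani, O. and Ren, Z. (2026). Learning to target with network interference. arXiv:2605.27794.

Xia, J., Zhang, J. and Kong, D. (2026). Nash equilibrium individualized treatment regimes under network interference. arXiv:2610.24357.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* 107.
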